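# On the rate of normal approximation of isometric log-ratio coordinates with arbitrarily many classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Isometric log-ratio (ilr) coordinates of overdispersed counts are known to be asymptotically normal under certain sufficient conditions when the number of classes is fixed. We give error bounds over convex sets that hold for any number of classes. For Dirichlet-multinomial counts with total $K$, concentration $\alpha$ and mean class probabilities $\pi_1\le\dots\le\pi_J$, any $q$ log-ratio coordinates, centred at their exact mean, are normal up to an error of at most an absolute constant times
$$\varepsilon_q=\Big\{\sum_{j=1}^q\Big(\frac1{K\pi_j}+\frac1{\alpha\pi_j}\Big)\Big\}^{1/2}.$$
If $J\ge3$, $K\pi_1\ge1$ and $\alpha\pi_1\ge1$, there are $q$ ilr coordinates for which every nonsingular normal distribution has an error of order at least $\min(1,\varepsilon_q)$. In this range we obtain necessary and sufficient conditions for asymptotic normality. For an arbitrary mixing distribution on the open simplex and a random total count, we prove a corresponding upper bound for approximation by a normal mixture.

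## 1 Introduction

Counts whose total carries no information, such as sequencing reads of microbial taxa, are often analysed through their isometric log-ratio (ilr) coordinates (Egozcue et al., 2003). The coordinates are then commonly treated as normal. In such data the class probabilities vary between samples, the classes are numerous, and many of them are rare. A useful justification of normality should allow for all three features.

Kartiosuo et al. (2025) addressed the first feature, extending a multinomial result of Graffelman and co-authors. They proved limit theorems for compound multinomial counts when the variation of the class probabilities is negligible relative to the multinomial variation (their Theorem 1) and when it dominates (their Theorem 2). The delta method carries these theorems over to the ilr coordinates. The number of classes and the limiting probabilities are fixed, the conditions are sufficient only, and no error bound is given. The authors surmise that normality holds irrespective of the dimension.

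Error bounds are available for the two layers of the model separately. For the log-ratios of a Dirichlet vector, Johndrow and Bhattacharya (2018) bounded the Kullback–Leibler divergence from normality by a multiple of the sum of the reciprocal Dirichlet parameters. This corresponds to our upper bound for the full coordinate vector when the total count is infinite. Katsevich (2023) gave upper and lower bounds for the Laplace approximation of the Dirichlet distribution.

For sums of independent vectors, Ling (2026) and Zhilova (2026) proved Berry–Esseen bounds over convex sets with absolute constants. For *linear* functions of *multinomial* counts, Zhilova's fourth-moment inequality gives an upper bound of the same order as ours. Log-ratios are nonlinear, and mixing makes the draws dependent. The bounds of Cai et al. (2026) for nonlinear statistics contain an additional factor that grows with the dimension. The expansions of Mirakhmedov et al. (2014) for urn models concern a single additive statistic.

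The aim of this paper is to determine how the error depends jointly on the total count, the overdispersion, the class probabilities and the number of coordinates examined. We obtain the following results.

- For every mixing distribution on the open simplex, we bound the distance between the coordinates and a normal mixture. This gives a necessary and sufficient condition for convergence, provided the conditional expected counts diverge and the conditional covariance stabilises. The condition covers the ilr forms of both theorems of Kartiosuo et al. and the regime between them (Section 2).
- For Dirichlet-multinomial counts, we show that the error for any $q$ coordinates is controlled by the $q$ rarest classes alone (Section 3).
- With at least three classes and a mild condition on the rarest one, we prove a matching lower bound for the least favourable $q$ coordinates (Section 3).
- Under the same conditions, we determine exactly when all single coordinates are asymptotically normal and when the full vector is. The two criteria differ (Section 4).

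## 2 Normal approximation under compound multinomial distributions

Let $J\ge2$ and $X\mid(K,\Pi)\sim\mathrm{Multinomial}(K,\Pi)$. Here $K$ is a positive integer, $\Pi$ is a probability vector with $J$ positive entries, and their joint distribution is arbitrary. Zeros are replaced in the customary way, $X_j^*=\max(X_j,1/2)$. We study
$$M=L\ln X^*,$$
where $L$ is a $q\times J$ matrix of rank $q$ whose rows sum to zero, so that $1\le q\le J-1$. The ilr vector corresponds to $L=V'$, where the columns of $V$ form an orthonormal basis of the zero-sum vectors. A general $L$ gives $q$ linear combinations of the ilr coordinates, each of which may involve all classes.

For random vectors or their distributions we use the distance
$$d(S,T)=\sup\{|P(S\in\mathcal A)-P(T\in\mathcal A)|:\mathcal A\subset\mathbb R^q\text{ convex and Borel}\}.$$
It is invariant under invertible affine maps. For a positive $J$-vector $\lambda$, with entries ordered as $\lambda_{(1)}\le\dots\le\lambda_{(J)}$, put
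$$\Sigma(\lambda)=L\,\mathrm{diag}(\lambda)^{-1}L',\qquad \varepsilon_q(\lambda)=\Big(\sum_{j=1}^q\frac1{\lambda_{(j)}}\Big)^{1/2}.$$
Throughout, $C$ and $c$ denote positive absolute constants, and $G\sim\mathcal N(0,I_q)$ is independent of all other variables. All proofs are in the Appendix.

**Theorem 1.** *Let $\eta=\mathrm E(M\mid K,\Pi)$. Then*
$$d\big(M,\ \eta+\Sigma(K\Pi)^{1/2}G\big)\le C\,\mathrm E\min\{1,\varepsilon_q(K\Pi)\}.$$
*The same holds with $L\ln\Pi$ in place of $\eta$ if $\varepsilon_q$ is replaced by $\varepsilon_{J-1}$.*

**Corollary 1.** *Consider a sequence of models in which $q$ is fixed, while $J$, $L$ and the distribution of $(K,\Pi)$ may vary. Assume that, in probability, $K\min_j\Pi_j\to\infty$ and $\Sigma(K\Pi)\to\Sigma_0$, where $\Sigma_0$ is a constant, possibly singular, matrix. Let $v$ be any sequence of constant vectors.*

*Then $M-v$ converges in distribution if and only if $\eta-v$ converges to some distribution $\mathcal D$. The limit of $M-v$ is the convolution $\mathcal D*\mathcal N(0,\Sigma_0)$, and it is normal if and only if $\mathcal D$ is normal, degenerate cases included. If $J$ is bounded, $\eta$ may be replaced by $L\ln\Pi$.*

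To recover the earlier results, fix $J$, let $K\to\infty$ be nonrandom, and let $\Pi$ converge in probability to a positive vector $\pi$. Take $L=\sqrt r\,V'$ and $v=L\ln\pi$, where $r/K$ has a finite limit. The ilr form of Theorem 1 of Kartiosuo et al. is the case $r=K$ with $\mathcal D$ a point mass. That of their Theorem 2 is the case $r/K\to0$.

## 3 The Dirichlet-multinomial case

Now let $K$ be fixed and $\Pi\sim\mathrm{Dirichlet}(\alpha\pi)$, where $\pi$ is a probability vector with $0<\pi_1\le\dots\le\pi_J$. We allow $0<\alpha\le\infty$, with $\alpha=\infty$ meaning the multinomial model $\Pi=\pi$. The two sources of variation combine into the effective count
$$m=\Big(\frac1K+\frac1\alpha\Big)^{-1}.$$

**Theorem 2.** *For all $J,K,\alpha,\pi,q$ and $L$,*
$$d\big(M,\mathcal N(\mathrm EM,\Sigma(m\pi))\big)\le C\varepsilon_q(m\pi),\qquad d\big(M,\mathcal N(L\ln\pi,\Sigma(m\pi))\big)\le C\varepsilon_{J-1}(m\pi).$$

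No relation between $K$ and $\alpha$ is assumed. Nor is it assumed that zero counts are unlikely to occur somewhere among the $J$ classes. The mean $\mathrm EM$ can be computed from the $J$ beta-binomial marginal distributions.

Kartiosuo et al. use the covariance matrix $\{\alpha/(\alpha+1)\}\Sigma(m\pi)$. This rescaling changes the normal distribution by at most $C\sqrt q/\alpha$ in total variation, so Theorem 2 holds for their choice as well.

The first bound cannot be improved, even if the mean and covariance are chosen freely.

**Theorem 3.** *Assume that $J\ge3$ and $m\pi_1\ge1/2$. For each $1\le q\le J-1$ there is a matrix $L$ with orthonormal rows such that*
$$d(M,\nu)\ge c\min\{1,\varepsilon_q(m\pi)\}$$
*for every nonsingular normal distribution $\nu$ on $\mathbb R^q$.*

The condition $m\pi_1\ge1/2$ holds whenever $K\pi_1\ge1$ and $\alpha\pi_1\ge1$. The second of these follows from the unimodality condition $\alpha\pi_1>1$ of Kartiosuo et al.

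## 4 Ilr coordinates and criteria for their asymptotic normality

Write $\Delta_q=\sup_L\inf_\nu d(M,\nu)$ for the error of the best nonsingular normal approximation to the least favourable $q$ coordinates. Under the assumptions of Theorem 3,
$$c\min\{1,\varepsilon_q(m\pi)\}\le\Delta_q\le C\min\{1,\varepsilon_q(m\pi)\}.\tag{1}$$
The extreme values of $q$ give the following criteria.

**Corollary 2.** *Consider any sequence of Dirichlet-multinomial models with $J\ge3$ and $m\pi_1\ge1/2$.*

*(a) Single coordinates are uniformly asymptotically normal, in the sense that $\Delta_1\to0$, if and only if $\min(K,\alpha)\,\pi_1\to\infty$.*

*(b) For any ilr basis $V$, there are nonsingular normal distributions $\nu$ with $d(V'\ln X^*,\nu)\to0$ if and only if*
$$\Big(\frac1K+\frac1\alpha\Big)\sum_{j=1}^J\frac1{\pi_j}\to0.$$
*In that case one may take $\nu=\mathcal N\big(V'\ln\pi,\ m^{-1}V'\mathrm{diag}(\pi)^{-1}V\big)$.*

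For equal class probabilities, $\varepsilon_q(m\pi)=(qJ/m)^{1/2}$. Criterion (a) then reads $J=o(m)$, and criterion (b) reads $J=o(\sqrt m)$.

For example, take equal probabilities and $K=\alpha=J^2\to\infty$. All expected counts and all Dirichlet parameters diverge, and every coordinate is asymptotically normal. The full ilr vector nevertheless stays a fixed distance away from all nonsingular normal distributions.

## 5 Conclusion

For Dirichlet-multinomial counts with $J\ge3$ and $m\pi_1\ge1/2$, relation (1) gives the order of the worst-case error for every number of coordinates. It also answers the question about dimension raised by Kartiosuo et al. (2025) for this model. For a fixed number of exactly centred coordinates, only the rarest class matters. For the full vector, the contributions of all classes accumulate, and unimodality of the mixing distribution is not enough.

We have not computed numerical values for the constants. The lower bound is proved only for the Dirichlet-multinomial model, including the multinomial. When $q<J-1$ it concerns the least favourable coordinates, and particular coordinates may be closer to normal.

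## Appendix

For the upper bound we construct a continuous version of the counts and show that its log-ratios are nearly normal in total variation. We then return to the counts using Jensen's inequality in both directions. The lower bound comes from skewness.

Several ingredients are borrowed.

- The representation of urn counts as conditioned independent variables is classical; see Mirakhmedov et al. (2014). Adding continuous noise to counts appears in Carter (2002).
- Step 2 below is the generator form of Stein's method (Barbour, 1990; Götze, 1991).
- Lemma 2 uses polynomial eigenfunctions, as in Diaconis et al. (2008).
- Bounding the boundary measure of a convex set by counting crossings along lines is classical; see Ball (1993).
- Direction-dependent smoothing is also used by Ling (2026) and Zhilova (2026). The latter also obtains lower bounds by accumulating third-order terms in a test function with convex sublevel sets.

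We use four standard facts. For independent centred $T_i$ and $p\ge2$, Rosenthal's inequality states
$$\mathrm E\Big|\sum T_i\Big|^p\le C_p\Big\{\Big(\sum\mathrm ET_i^2\Big)^{p/2}+\sum\mathrm E|T_i|^p\Big\},$$
and the Marcinkiewicz–Zygmund inequality gives $\|\sum T_i\|_p^2\le C_p\sum\|T_i\|_p^2$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,F(G)\le1$ for 1-Lipschitz $F$. Cramér's theorem states that if a sum of two independent vectors is normal, then both are.

**Notation.** Unless stated otherwise we work in the model of Section 3. The Euclidean norm is $|\cdot|$ and the $L^p$ norm is $\|\cdot\|_p$. Put
$$a_j=\alpha\pi_j,\quad \mu_j=K\pi_j,\quad m_j=m\pi_j,\quad h_j=m_j^{-1/2},\quad \theta=\frac K{K+\alpha},\quad \varepsilon=\varepsilon_q(m\pi).$$
Thus $h_j^2=1/\mu_j+1/a_j$, $m=(1-\theta)K$ and $\mu_jh_j^2=K/m\ge1$. The average of the $q$ largest values of $1/\pi_j$ is at least $J$, so
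$$h_j\le\varepsilon,\qquad qJ/m\le\varepsilon^2.\tag{2}$$
Theorem 2 is trivial when $\varepsilon$ is bounded away from zero. We therefore assume, until the proof of Theorem 3, that $\varepsilon\le\varepsilon_*$ for a sufficiently small absolute constant $\varepsilon_*$. Then $J\le\varepsilon_*^2K$ and $a_j,\mu_j\ge\varepsilon_*^{-2}$.

Let $H=\mathrm{diag}(h_j)$, and let $b_1,\dots,b_J$ be the columns of $B=\Sigma(m\pi)^{-1/2}LH$. Then
$$\sum_jb_jb_j'=I_q,\qquad\sum_jb_j/h_j=0,\qquad\sum_j|b_j|^2h_j^2\le\varepsilon^2,\tag{3}$$
the last because $|b_j|\le1$ and $\sum|b_j|^2=q$. Define
$$\Lambda(z)=\sum_jb_jh_j^{-1}\ln(z_j/\mu_j),\qquad W=\Lambda(X^*)-\mathrm E\Lambda(X^*)=\Sigma(m\pi)^{-1/2}(M-\mathrm EM).$$

For an integer $y\ge0$ and $u\in(0,2)$ let
$$\xi_j(y)=\frac{y-\mu_j}{\mu_jh_j},\qquad e_j(y,u)=1+|\xi_j(y)|+\frac{\mu_j}{y+1}+|\ln u|.$$
We write $O_j(\delta)$ for a function of $(y,u)$ bounded in absolute value by $C\delta\,e_j(y,u)^C$. For functions of $y$ alone we set $u=1$.

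Let $X(n)$ be the counts in the first $n$ of a sequence of draws that are independent with distribution $\Pi$, given $\Pi$. Thus $X=X(K)$. Given $X(n)$, the next draw falls in class $j$ with probability
$$\frac{\pi_j+X_j(n)/\alpha}{1+n/\alpha}=\kappa_n\pi_j\{1+\theta h_j\xi_j(X_j(n))\},\qquad\kappa_n=\frac{1+K/\alpha}{1+n/\alpha}.\tag{4}$$
Given $X(n+1)$, the last draw fell in class $j$ with probability $X_j(n+1)/(n+1)$. We only use $|n-K|\le J$, for which $\kappa_n\le2$.

**Lemma 1.** *Fix an integer $p\ge2$. If $\varepsilon_*$ is small enough, then for $|n-K|\le J$ and $t\in\mathbb R^J$,*
$$\Big\|\sum_jt_j\{X_j(n)-n\pi_j\}\Big\|_p\le C_p\Big(\sum_jt_j^2\mu_j^2h_j^2\Big)^{1/2},\qquad \|e_j(X_j(n),u)\|_p\le C_p\Big(1+\frac{|n-K|}{\sqrt J}+|\ln u|\Big).$$

Only finitely many values of $p$ are used below, so $\varepsilon_*$ remains absolute.

**Proof.** For finite $\alpha$ write $\Pi_j=\Gamma_j/\Gamma$, where the $\Gamma_j\sim\mathrm{Gamma}(a_j)$ are independent and their sum $\Gamma$ is independent of $\Pi$. We have
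$$\Gamma\,t'(\Pi-\pi)=\sum_j(t_j-t'\pi)(\Gamma_j-a_j),\qquad\|\Gamma_j-a_j\|_p\le C_p\sqrt{a_j},\qquad\|\Gamma\|_p\ge\alpha.$$
Hence $\|t'(\Pi-\pi)\|_p^2\le C_p\sum\pi_jt_j^2/\alpha$ and $\|\Pi_j\|_p\le C_p\pi_j$. Rosenthal's inequality, applied given $\Pi$, yields
$$\|t'\{X(n)-n\Pi\}\|_p^2\le C_p\Big(\sum\mu_jt_j^2+\max t_j^2\Big)\le C_p\sum\mu_jt_j^2.$$
Since $\mu_j+K^2\pi_j/\alpha=\mu_j^2h_j^2$, the first claim follows. It also bounds $\xi_j(X_j(n))$, because $Kh_j\ge\sqrt J$.

Finally, the binomial formula gives $\mathrm E[\prod_{i=1}^p\{X_j(n)+i\}^{-1}\mid\Pi]\le(n\Pi_j)^{-p}$. For $a_j\ge2p$ we have $\mathrm E\Pi_j^{-p}=\prod_{i=1}^p(\alpha-i)/(a_j-i)\le(2/\pi_j)^p$. So $\|\mu_j/\{X_j(n)+1\}\|_p\le C_p$. For $\alpha=\infty$ the estimates for $\Pi$ are trivial. ∎

**Lemma 2.** *For any functions $g_j$,*
$$\mathrm{Var}\sum_jg_j(X_j(n))\le4\sum_j\mathrm{Var}\,g_j(X_j(n)).$$

**Proof.** We omit $n$ from $X_j(n)$ and assume $\alpha<\infty$; the multinomial case follows by taking limits. Let $j\ne k$ both be less than $J$, so that $\pi_j,\pi_k\le1/2$. Given $X_j$, the count $X_k$ is beta-binomial, with $l$th factorial moment
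$$\prod_{i=0}^{l-1}(n-X_j-i)\frac{a_k+i}{\alpha-a_j+i}.$$
Thus the self-adjoint operator $g\mapsto\mathrm E[\mathrm E\{g(X_j)\mid X_k\}\mid X_j]$ is triangular on polynomials. Its eigenvalues are
$$\prod_{i=0}^{l-1}\frac{(a_j+i)(a_k+i)}{(\alpha-a_j+i)(\alpha-a_k+i)},\qquad l=0,\dots,n.$$
The eigenvalue for $l=0$ belongs to the constants, and the others are at most $4\pi_j\pi_k$. Hence any functions of $X_j$ and $X_k$ have correlation at most $2\sqrt{\pi_j\pi_k}$.

With $v_j=\mathrm{Var}\,g_j(X_j)$, the sum over $j<J$ has variance at most
$$\sum_{j<J}v_j+2\Big(\sum_{j<J}\sqrt{\pi_jv_j}\Big)^2\le3\sum_{j<J}v_j.$$
Add the last term using $(\sqrt3x+y)^2\le4(x^2+y^2)$. ∎

**A continuous version of the counts.** Take independent negative binomial variables $Y_j$ with shape $a_j$ and mean $\mu_j$, Poisson if $\alpha=\infty$. Their probabilities $p_j(k)$ satisfy
$$r_k:=\frac{p_j(k-1)}{p_j(k)}=\frac k{(1-\theta)\mu_j+\theta(k-1)},\qquad1-r_k=\frac{m_j(1-k/\mu_j)-\theta}{(1-\theta)\mu_j+\theta(k-1)}.\tag{5}$$
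The sum $S=\sum Y_j$ satisfies (5) with $(m,K)$ in place of $(m_j,\mu_j)$. Given $S=n$, the vector $Y$ is distributed as $X(n)$.

Independently, take independent $U_j$ with the triangular density $1-|u-1|$ on $(0,2)$, and put $Z=Y+U$. From now on, $(Y,U,Z)$ has the distribution obtained by *conditioning on*
$$K+J\le\sum_jZ_j<K+J+1.$$
This event says that $S$ equals $N=\lceil K+J-\sum U_j\rceil$, and $|N-K|\le J$. We may therefore take $U$ independent of the sequence $X(\cdot)$ and set $Y=X(N)$.

**Lemma 3.** *The distribution of $U$ is at most $C$ times the product triangular distribution. The variables $(N-K)/\sqrt J$, $\ln U_j$ and $e_j(Y_j,U_j)$ have bounded moments of any fixed order, for $\varepsilon_*$ as in Lemma 1. If $g_j=O_j(\delta_j)$, then*
$$\mathrm{sd}\Big\{\sum_jg_j(Y_j,U_j)\Big\}\le C\Big(\sum_j\delta_j^2\Big)^{1/2}+C\sqrt J\sum_j\pi_j\delta_j.\tag{6}$$

**Proof.** Let $p(k)$ be the unconditioned probability that $S=k$. The density of $U$ relative to the product distribution is proportional to $p(N)$.

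Put $\sigma=K/\sqrt m\ge\sqrt J/\varepsilon$. By (5), $p$ has a mode at $\lfloor K-\theta K/m\rfloor$, which is within $\sigma$ of $K$. Also by (5), successive ratios of $p$ are $1+O(1/\sigma)$ on $|k-K|\le\sigma$. So $p(k)\ge c\max p$ on this range. Under the product distribution, $|N-K|\le\sqrt J+1\le\sigma$ with probability at least $5/6$. This proves the first claim. The moment bounds follow from it and Lemma 1.

For (6), condition on $U$. By Lemma 2 the expected conditional variance is at most $C\sum\delta_j^2$. The conditional mean is $\sum_j\bar g_j(N,U_j)$, where $\bar g_j(n,u)=\mathrm Eg_j(X_j(n),u)$. By (4), Lemma 1 and $e_j(y+1,u)\le2e_j(y,u)$,
$$|\bar g_j(n+1,u)-\bar g_j(n,u)|\le C\pi_j\delta_j\big(1+|n-K|/\sqrt J+|\ln u|\big)^C.$$
Summing over $n$ gives $\|\bar g_j(N,U_j)-\bar g_j(K,U_j)\|_2\le C\sqrt J\pi_j\delta_j$. Lastly, $\sum_j\bar g_j(K,U_j)$ has variance at most $C\sum\delta_j^2$ under the product distribution, and hence also under the distribution of $U$. ∎

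Let $f_j$ be the density of $Y_j+U_j$ before conditioning, and put $\psi_j(z)=1+zf_j'(z)/f_j(z)$ for noninteger $z>0$.

**Lemma 4.** *Let $z=y+u$ be noninteger, and let $\ell(y)$ denote either $\ln y^*$ or $\ln(y+u)$. Omitting the index $j$ from $h,\mu,\xi$ and $\psi$,*
$$\ln(y^*/\mu)=h\xi-h^2\xi^2/2+O_j(h^3),\qquad\ln z-\ln y^*=u/\mu+O_j(h^3),\tag{7}$$
$$\mu\{\ell(y+1)-\ell(y)\}=1+O_j(h),\qquad y\{\ell(y)-\ell(y-1)\}=1+O_j(h),\tag{8}$$
$$h\psi(z)=-\xi+O_j(h).\tag{9}$$
*The left side of the second formula in (8) is read as zero at $y=0$. Moreover, $\mathrm E(\ln Z_j-\ln Y_j^*\mid Z)$ depends on $Z_j$ only, and at $Z_j=z$ it equals*
$$1/\mu+O_j(h^3).\tag{10}$$

**Proof.** Write $z=k+x$ with $k=\lfloor z\rfloor\in\{y,y+1\}$, and put $w=x+(1-x)r_k$, where $r_0=0$. Then $f_j(z)=p_j(k)w$ and $\psi(z)=1+z(1-r_k)/w$. The conditioning event depends on $Z$ alone. Hence, given $Z$, the variable $U_j$ equals $x$ with probability $x/w$ and $1+x$ otherwise. It follows that
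$$|\mathrm E(U_j\mid Z)-1|=x(1-x)|1-r_k|/w\le|1-r_k|.$$

Suppose $y\le1$. Then $e_j\ge\mu/2\ge1/(2h^2)$, so it suffices that all terms be bounded by $Ce_j^C$. This is clear for the logarithms. Also $\psi=2$ if $k=0$, and $|\psi|\le C\mu$ if $k\in\{1,2\}$.

Suppose $y\ge2$. For any $s\in[y-1,y+2]$, both $s/\mu$ and $\mu/s$ are $1+O_j(h)$. Taylor's formula and $1/\mu\le h^2$ give (7) and (8).

The denominator in (5) lies between $\mu$ and $k-1$, and the numerator of $1-r_k$ is $-\xi/h+O(1)$. Therefore $\mu h(1-r_k)=-\xi+O_j(h)$, while $r_k$, $1/r_k$ and $1/w$ are all $1+O_j(h)$. This gives (9).

Finally, $\ln z-\ln(z-U_j)=U_j/z+O(z^{-2})$ for both possible values of $U_j$. Taking conditional expectations gives (10). ∎

**Proof of Theorems 1 and 2.** Put $\widetilde W=\Lambda(Z)-\mathrm E\Lambda(Z)$.

*Step 1: integration by parts.* We show that there is a random vector $R$ such that
$$\mathrm E\nabla g(\widetilde W)=\mathrm E\{(\widetilde W+R)g(\widetilde W)\},\qquad\mathrm E|R|^2\le C\varepsilon^2,\tag{11}$$
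for all smooth bounded $g$ with bounded gradient.

The density of $Z$ is proportional to $f(z)=\prod f_j(z_j)$ on the polytope $\{z\ge0,\ K+J\le\sum z_j\le K+J+1\}$. Fix $v\in\mathbb R^q$ and define a vector field $\omega$ by
$$t_j=h_jb_j'v,\qquad\bar t(z)=\frac{\sum t_kz_k}{\sum z_k},\qquad\omega_j(z)=z_j\{t_j-\bar t(z)\}.$$
It is tangent to every face of the polytope. By (3), the derivative of $\Lambda$ along $\omega$ is $v$. Since $\bar t$ is homogeneous of degree zero, $\mathrm{div}(f\omega)=f\sum_j\psi_j(z_j)(t_j-\bar t)$.

The function $f(z)g(\Lambda(z)-\mathrm E\Lambda(Z))$ is Lipschitz on the polytope, because each $f_j$ is Lipschitz and $f_j(z_j)\le z_j$. The divergence theorem gives the identity in (11) with
$$\widetilde W+R=-\sum_jb_jh_j\psi_j(Z_j)+\Psi D,\qquad\Psi=\sum_j\psi_j(Z_j),\qquad D=\frac{\sum b_jh_jZ_j}{\sum Z_j}.$$
Taking $g=1$ shows that $\mathrm ER=0$. By (7) and (9),
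$$R=\sum_jb_jO_j(h_j)+\Psi D+\text{constant}.$$
Apply (6) to each coordinate of the first sum, and use Cauchy–Schwarz with $\sum\pi_j^2h_j^2=1/m$. The variances of the coordinates add up to at most $C(\sum|b_j|^2h_j^2+qJ/m)\le C\varepsilon^2$.

For the second term, (9) gives $\Psi=-(m/K)(N-K)+\sum_jO_j(1)$. By Lemma 3, $\|\Psi\|_4\le CJ$ and $\mathrm{sd}(\Psi)\le C\sqrt J$. By (3), the numerator of $D$ is
$$\frac Km\sum_jb_j\frac{Y_j-N\pi_j}{\mu_jh_j}+\sum_jb_jh_j(U_j-1)+\sum_jb_jh_j.$$
By Lemmas 1 and 3, the first two terms have $L^4$ norm at most $C\sqrt q\,K/m$. The third has length at most $\sqrt J$. With $D_0=\sum b_jh_j/(K+J)$ we get $\|D-D_0\|_4\le C\sqrt q/m$ and $|D_0|\le\sqrt J/K$. Consequently
$$\|\Psi D-(\mathrm E\Psi)D_0\|_2\le\|\Psi\|_4\|D-D_0\|_4+\mathrm{sd}(\Psi)|D_0|\le CJ\sqrt q/m\le C\varepsilon^2.$$
This proves (11).

*Step 2: normal approximation of $\widetilde W$.* Let $P_tg(w)=\mathrm Eg(e^{-t}w+\sqrt{1-e^{-2t}}\,G)$. For smooth $g$ with bounded first and second derivatives, the field
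$$\zeta=-\int_0^\infty\nabla P_tg\,dt=-\int_0^\infty e^{-t}P_t\nabla g\,dt$$
solves $\mathrm{div}\,\zeta(w)-w'\zeta(w)=g(w)-\mathrm Eg(G)$. By (11),
$$\mathrm Eg(\widetilde W)-\mathrm Eg(G)=\mathrm E\{R'\zeta(\widetilde W)\}.$$
If $0\le g\le1$, then $|\zeta|\le\int_0^\infty e^{-t}(1-e^{-2t})^{-1/2}dt=\pi/2$. By approximation, the total variation distance satisfies
$$d_{\rm TV}(\widetilde W,G)\le C\varepsilon.\tag{12}$$
If $g$ is 1-Lipschitz, then $|\zeta|\le1$ and $\mathrm E|\zeta(G)|^2\le\mathrm E|\nabla g(G)|^2$. Use Cauchy–Schwarz and apply (12) to $|\zeta|^2$ to get
$$|\mathrm Eg(\widetilde W)-\mathrm Eg(G)|\le C\varepsilon\{\mathrm E|\nabla g(G)|^2+\varepsilon\}^{1/2}.\tag{13}$$
By mollification, (13) holds for all 1-Lipschitz $g$. It will be needed for Theorem 3.

*Step 3: comparison with the counts.* Let
$$Q=\{BH^4B'+(J/m)^2I_q\}^{1/2},\qquad|w|_Q=|Q^{-1/2}w|.$$
Since $BB'=I_q$, the $j$th largest eigenvalue of $BH^4B'$ is at most $h_j^4$. By (2), $\mathrm{tr}\,Q\le2\varepsilon^2$. Let $\mathcal F$ be the class of convex functions that are 1-Lipschitz for $|\cdot|_Q$. We claim that
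$$|\mathrm E\phi(W)-\mathrm E\phi(\widetilde W)|\le C\varepsilon\qquad(\phi\in\mathcal F).\tag{14}$$

Write $T\preceq T_1$ if, for some constant vector $v$, we have $\mathrm E\phi(T)\le\mathrm E\phi(T_1+v)+C\varepsilon$ for all $\phi\in\mathcal F$. Linear $\phi$ then give $|\mathrm ET-\mathrm ET_1-v|_Q\le C\varepsilon$. As $\mathcal F$ is translation invariant, the centred vectors satisfy the same relation with $v=0$. It is thus enough to prove
$$\Lambda(X^*)\preceq\Lambda(X+U)\preceq\Lambda(Z)\preceq\Lambda(Y^*)\preceq\Lambda(X^*).\tag{15}$$
Each link uses Jensen's inequality in the following form. If $T$ is measurable with respect to a $\sigma$-field $\mathcal G$, then
$$\mathrm E\phi(T)\le\mathrm E\phi(T_1+v)+\mathrm E\big|\mathrm E(T_1-T\mid\mathcal G)+v\big|_Q.\tag{16}$$
In particular, $T\preceq T_1$ if the covariance matrix of $\mathrm E(T_1-T\mid\mathcal G)$ is at most $CQ^2$. Indeed, with $v=\mathrm E(T-T_1)$ the last term is then at most $C(\mathrm{tr}\,Q)^{1/2}$.

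For the first link, condition on $X$. By (7), the conditional mean of the difference is a constant plus $\sum b_jO_j(h_j^2)$, with the $j$th term a function of $X_j$. By Lemmas 1 and 2, its covariance matrix is at most $CBH^4B'\le CQ^2$.

For the third link, condition on $Z$. By (10), the conditional mean has the same form, with the $j$th term now a function of $Z_j$. Apply (6) with $\delta_j=|b_j'x|h_j^2$ and use $\pi_jh_j^2=1/m$. The variance in direction $x$ is at most
$$C\{x'BH^4B'x+(J/m)^2|x|^2\}=Cx'Q^2x.$$

For the second and fourth links, condition on $U=u$. Put $T_n=\Lambda(X(n)+u)$ or $T_n=\Lambda(X(n)^*)$, respectively. By (4) and (8),
$$\mathrm E\{T_{n+1}-T_n\mid X(n)\}=\frac{\kappa_n}K\sum_j\frac{b_j}{h_j}\{1+O_j(h_j)\},$$
$$\mathrm E\{T_n-T_{n+1}\mid X(n+1)\}=-\frac1{n+1}\sum_j\frac{b_j}{h_j}\{1+O_j(h_j)\}.$$
The leading terms vanish by (3), so both expressions are of the form $K^{-1}\sum b_jO_j(1)$. Note that $|Bx|\le|x|$ and $|w|_Q\le(m/J)^{1/2}|w|$. Apply (16) with $v=0$ in both directions, sum over $n$ between $K$ and $N$, and average over $U$. By Lemmas 1 and 3,
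$$|\mathrm E\phi(T_N)-\mathrm E\phi(T_K)|\le\frac CK\sqrt{\frac mJ}\ \mathrm E\Big[|N-K|\Big\{\sum_j\Big(1+\frac{|N-K|}{\sqrt J}+|\ln U_j|\Big)^C\Big\}^{1/2}\Big]\le\frac{C\sqrt{mJ}}K\le C\varepsilon.$$
This proves (15), and hence (14).

*Step 4: convex sets.* Let $\mathcal A$ be convex, nonempty and different from $\mathbb R^q$. Its signed distance function
$$\delta(w)=\sup\Big\{x'w-\sup_{a\in\mathcal A}x'a:\ |Q^{1/2}x|=1\Big\}$$
belongs to $\mathcal F$ and satisfies $\{\delta<0\}\subset\mathcal A\subset\{\delta\le0\}$. The outer supremum is attained, so $|Q^{1/2}\nabla\delta|=1$ almost everywhere.

Let $g$ be $\delta$ truncated to $[-1,1]$. By convexity of $\delta$, the variation of $g$ along any line is at most 4. Hence $\mathrm E|x'\nabla g(G)|\le4|x|/\sqrt{2\pi}$ for every $x$. Averaging over an independent $x\sim\mathcal N(0,Q)$ gives
$$P\{|\delta(G)|<1\}\le2(\mathrm{tr}\,Q)^{1/2}\le C\varepsilon.\tag{17}$$
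Now put
$$g_-=1-(\delta+1)_++\delta_+,\qquad g_+=1-\delta_++(\delta-1)_+.$$
Then $0\le g_-\le1_{\mathcal A}\le g_+\le1$, and $g_+=g_-$ outside $\{|\delta|<1\}$. Each of $g_\pm$ is a difference of two members of $\mathcal F$. By (14) and (12), $|\mathrm Eg_\pm(W)-\mathrm Eg_\pm(G)|\le C\varepsilon$. Together with (17), this gives $d(W,G)\le C\varepsilon$, which is the first bound in Theorem 2.

For the second bound, (7) gives $|\mathrm E\ln(X_j^*/\mu_j)|\le Ch_j^2$. Therefore
$$|\Sigma(m\pi)^{-1/2}(\mathrm EM-L\ln\pi)|=|\mathrm E\Lambda(X^*)|\le C\Big(\sum_{j=1}^Jh_j^2\Big)^{1/2}\le C\varepsilon_{J-1}(m\pi).$$
Shifting $G$ by a vector changes its distribution in total variation by at most the length of that vector. This completes the proof of Theorem 2.

For Theorem 1, condition on $(K,\Pi)$ and apply Theorem 2 with $\alpha=\infty$. Bound the conditional distance also by 1, and take expectations. ∎

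**Proof of Theorem 3.** Taking marginals cannot increase $d$, and orthonormal zero-sum rows can be extended to $q$ such rows. It therefore suffices to find at most $q$ suitable coordinates. Steps 1–3 treat the case $h_1\le\varepsilon_*$ and may decrease $\varepsilon_*$. Step 4 treats the case $h_1>\varepsilon_*$.

*Step 1: choice of coordinates.* Replace $q$ by $\min(q,\lfloor J/3\rfloor)$. Since $J-1\le4\lfloor J/3\rfloor$, this reduces $\varepsilon$ by a factor of at most 2. If still $\varepsilon>\varepsilon_*$, reduce $q$ to the largest value with $\varepsilon\le\varepsilon_*$. As the $h_j$ are nonincreasing, we then have $\varepsilon\ge\varepsilon_*/\sqrt2$. We may thus assume $3q\le J$ and $\varepsilon\le\varepsilon_*$, and must prove $d(M,\nu)\ge c\varepsilon$.

Take the coordinates
$$M_i=(2\ln X^*_{3i-2}-\ln X^*_{3i-1}-\ln X^*_{3i})/\sqrt6,\qquad i=1,\dots,q.$$
With $\tau_i=h_{3i-2}$ we have $\sum\tau_i^2\ge\varepsilon^2/3$. The matrix $\Sigma(m\pi)$ is diagonal. The $i$th row of $B$ is a unit vector $\beta$ supported on the $i$th triple, where it is proportional to $(2h_{3i-2},-h_{3i-1},-h_{3i})$. Hence
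$$\gamma_i:=\sum_j\beta_j^3h_j=\frac{8h_{3i-2}^4-h_{3i-1}^4-h_{3i}^4}{(4h_{3i-2}^2+h_{3i-1}^2+h_{3i}^2)^{3/2}}\ge\frac{\tau_i}{\sqrt6}.$$

*Step 2: asymmetry of one coordinate.* Let $g(x)=xe^{-x^2/2}$. We claim that, if $\varepsilon_*$ is small enough,
$$\mathrm Eg(W_i)\ge c\tau_i.\tag{18}$$
It suffices to prove that, along any sequence of models and indices with $\tau=\tau_i\to0$,
$$\mathrm Eg(W_i)=\frac{2-\theta}{8\sqrt2}\gamma_i+o(\tau).\tag{19}$$
Passing to a subsequence, assume that $\theta$ and the values $\pi_j,\beta_j$ of the triple converge. Write $\xi_j=\xi_j(X_j)$ and $T=\sum\beta_j\xi_j$. We have
$$\xi_j=\frac{X_j-K\Pi_j}{\mu_jh_j}+\frac{\Pi_j-\pi_j}{\pi_jh_j}.$$
Apply the central limit theorem to the first term given $\Pi$, and to the second through the gamma representation. The three $\xi_j$ are then jointly asymptotically normal. The limiting covariances are the limits of $1_{j=k}-\sqrt{\pi_j\pi_k}$, of which the two terms contribute the fractions $1-\theta$ and $\theta$.

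By (3), $\sum\beta_j\sqrt{\pi_j}=0$. So in the limit $T$ is standard normal and has covariance $\beta_j$ with $\xi_j$. Lemma 1 gives uniform integrability. Let $G_1\sim\mathcal N(0,1)$. For a smooth bounded $\varphi$ with bounded derivatives, Gaussian integration by parts now gives
$$\mathrm E\{\xi_j\varphi(T)\}=\beta_j\mathrm E\varphi'(G_1)+o(1),\qquad\mathrm{Cov}\{\xi_j^2,\varphi(T)\}=\beta_j^2\mathrm E\varphi''(G_1)+o(1).\tag{20}$$
By (7), $W_i=T-\frac12\sum\beta_jh_j(\xi_j^2-\mathrm E\xi_j^2)$ up to $O(\tau^2)$ in $L^2$. Since $\mathrm Eg'''(G_1)=-3/(4\sqrt2)$, Taylor's formula and (20) yield
$$\mathrm Eg(W_i)=\mathrm Eg(T)+\frac3{8\sqrt2}\gamma_i+o(\tau).\tag{21}$$

To evaluate $\mathrm Eg(T)$, write $T=\sum t_jX_j$ with $t_j=(1-\theta)\beta_jh_j$. Then $|t_j|\le\tau$, $\sum\pi_jt_j=0$ and $\sum\mu_jt_j^2=1-\theta$. The distribution of $X$ satisfies detailed balance for moving one count from class $j$ to class $k$ at rate $X_j(\pi_k+X_k/\alpha)$. Thus, for any function $f$,
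$$\mathrm E\sum_{j,k}X_j(\pi_k+X_k/\alpha)\{f(T+t_k-t_j)-f(T)\}=0.\tag{22}$$
Let $A_r=\sum_{j,k}X_j(\pi_k+X_k/\alpha)(t_k-t_j)^r$. Expanding the powers gives
$$A_1=-T,\qquad A_2=2+(1+\theta)\sum_j\beta_j^2h_j\xi_j-\frac{2T^2}\alpha,$$
$$A_3=-\sum_j\beta_jt_j^2\xi_j-3T\sum_j\pi_jt_j^2,\qquad0\le A_4\le4\tau^2A_2.$$
The quantities $T^2/\alpha$, $A_3$ and $A_4$ are $O(\tau^2)$ in $L^1$.

Choose $f$ with $f'(x)=-e^{-x^2/2}/2$. Then $f''-xf'=g$ and $\mathrm Ef'''(G_1)=1/(4\sqrt2)$. Taylor's formula in (22), followed by (20), gives
$$\mathrm Eg(T)=-\frac{1+\theta}2\sum_j\beta_j^2h_j\mathrm E\{\xi_jf''(T)\}+O(\tau^2)=-\frac{1+\theta}{8\sqrt2}\gamma_i+o(\tau).$$
With (21) this proves (19), and hence (18).

*Step 3: from asymmetry to convex sets.* By affine invariance we may compare $W$ with a nonsingular normal distribution $\nu$. Let $w_0$ be its mean and put $d_0=d(W,\nu)$. We may assume $d_0\le\varepsilon$. Then $d(\nu,G)\le C\varepsilon$ by Theorem 2. Half-spaces with $w_0$ on their boundary have $\nu$-measure $1/2$, so $|w_0|\le C\varepsilon\le1$.

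Let $F$ be convex and 1-Lipschitz, normalised so that $\mathrm EF(G)=0$. For $s\ge1$ let $F_s$ be its truncation to $[-s,s]$. The sublevel sets of $F_s$ are convex, and $\nu$ is symmetric about $w_0$. Therefore
$$|\mathrm EF_s(W-w_0)-\mathrm EF_s(w_0-W)|\le4sd_0.$$

The remainder
$$\rho=F-F_s=(F-s)_++F-\max(F,-s)$$
is a signed sum of three convex 1-Lipschitz functions. Since $|w|\le\sqrt2\,\varepsilon|w|_Q$, (14) shows that replacing $W$ by $\widetilde W$ changes $\mathrm E\rho(\pm(W-w_0))$ by at most $C\varepsilon^2$.

Moreover, $|\nabla\rho|\le1_{\{|F|\ge s\}}$. The Poincaré inequality gives $P\{|F(G+w)|\ge s\}\le4/s^2$ for $|w|\le1$. By (13), replacing $\widetilde W$ by $G$ costs at most $C\varepsilon(1/s+\sqrt\varepsilon)$. Removing the shift $w_0$ then costs at most $4|w_0|/s^2$. As $G$ is symmetric, we obtain
$$|\mathrm EF(W-w_0)-\mathrm EF(w_0-W)|\le\Theta:=4sd_0+C\varepsilon(1/s+\sqrt\varepsilon).$$
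Linear $F$ and $\mathrm EW=0$ give $2|w_0|\le\Theta$. Hence, for every convex 1-Lipschitz $F$,
$$|\mathrm EF(W)-\mathrm EF(-W)|\le2\Theta.\tag{23}$$

With $g$ as in Step 2, choose $\chi$ such that $\chi''=(g'')_+$ and $\chi'(0)=1/2$. Then $\chi$ is convex and Lipschitz, and $\chi(x)-\chi(-x)=g(x)$. The function
$$F(w)=\frac{\sum_i\tau_i\chi(w_i)}{\sup|\chi'|\,(\sum_i\tau_i^2)^{1/2}}$$
is convex and 1-Lipschitz. By (18), the left side of (23) is at least $c(\sum\tau_i^2)^{1/2}\ge c\varepsilon/\sqrt3$. Choosing first $s$ large and then $\varepsilon_*$ small gives $d_0\ge c\varepsilon$.

*Step 4: the case $1/2\le m_1<\varepsilon_*^{-2}$.* We use the coordinate $T/\sqrt2$, where $T=\ln X_1^*-\ln X_2^*$. Suppose that, along some sequence of such models, the distance from $T$ to nondegenerate normal distributions tends to zero. Pass to a subsequence along which $\mu_1,\mu_2,a_1,a_2$ converge in $[1/2,\infty]$. Below, $\Gamma_j/a_j$ is read as 1 if the limit of $a_j$ is infinite.

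If $\mu_2$ is bounded, then $(X_1,X_2)$ lies in a fixed finite set with probability at least $1/2$. So $T$ has an atom whose mass is bounded below, a contradiction.

If $\mu_1$ is bounded and $\mu_2\to\infty$, then $K/m=\mu_1/m_1$ is bounded. Thus $m_2$ and $\alpha$ tend to infinity, and $X_2/\mu_2\to1$ in probability. Also $X_1$ converges to a mixed Poisson variable with random mean $\mu_1\Gamma_1/a_1$. So $T+\ln\mu_2$ has a nondegenerate discrete limit.

If $\mu_1\to\infty$, then $a_1$ has a finite limit, since $1/a_1=1/m_1-1/\mu_1$. For $j=1,2$ we have $K\Pi_j\to\infty$, and hence $X_j/(K\Pi_j)\to1$, in probability. So $T-\ln(\pi_1/\pi_2)$ converges to $\ln(\Gamma_1/a_1)-\ln(\Gamma_2/a_2)$. A log-gamma variable is not normal, so by Cramér's theorem neither is this limit.

In the last two cases the shifted normal distributions would converge weakly to a distribution that is neither normal nor a point mass, which is impossible. The distance is therefore bounded below by a positive absolute constant. ∎

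**Proof of Corollary 1.** Since $q$ is fixed, the bound in Theorem 1 tends to zero. By this and Slutsky's lemma, $M-v$ converges in distribution exactly when $\eta-v+\Sigma_0^{1/2}G$ does, and to the same limit. The characteristic function of the latter is that of $\eta-v$ times the nonvanishing function $\exp(-t'\Sigma_0t/2)$. Lévy's continuity theorem gives the equivalence and the form of the limit. Cramér's theorem gives the statement on normality. For bounded $J$, use the second part of Theorem 1. ∎

**Proof of Corollary 2.** Part (a) follows from (1), since $\min(K,\alpha)/2\le m\le\min(K,\alpha)$.

For part (b), any two admissible matrices $L$ of rank $J-1$ differ by an invertible linear map. So $\inf_\nu d(V'\ln X^*,\nu)=\Delta_{J-1}$ for every $V$. Now apply (1) together with
$$\varepsilon_{J-1}(m\pi)^2\le\sum_{j=1}^J\frac1{m\pi_j}\le2\varepsilon_{J-1}(m\pi)^2.$$
The last assertion is the second bound in Theorem 2. ∎
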